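# Strong convergence of an extended splitting method for possibly inconsistent monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong proved weak convergence of a splitting method with relative errors for monotone inclusions of three operators, the first cocoercive and the third linearly composed, provided that a solution exists. We remove this proviso. Let $v$ be the least-norm element of the closure of the set of perturbations that make the problem solvable. We arrange Dong's iteration, with shifted right-hand sides, into a nested method that keeps the same parameter condition and error criteria and needs no knowledge of $v$. Its residuals always converge in norm to $v$. If the problem perturbed by $v$ is solvable, the iterates converge strongly to the primal-dual solution of that problem nearest to the starting point, and the residuals approach $v$ at the rate $o(1/k)$ in the number of splitting steps. Otherwise the primal-dual iterates tend to infinity in norm. The accompanying worst-case $O(1/k)$ bound has optimal order among deterministic methods. We also construct an inconsistent inclusion in $\mathbb R^3$ whose perturbed problem has a unique solution, but whose Douglas–Rachford shadow sequence diverges and does not even cluster at that solution.

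**Keywords** Monotone inclusions · Splitting method · Inconsistent problems · Normal solutions · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. The subject of this article is the inclusion

$$0\in C(x)+A(x)+Q^*B(Qx-q).\tag{1}$$

Here $C:\mathcal H\to\mathcal H$ is $c$-cocoercive, $A$ and $B$ are maximal monotone on $\mathcal H$ and $\mathcal G$, $Q:\mathcal H\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. **We do not assume that (1) has a solution.**

Extending the projective method of Eckstein and Svaiter [2], Dong [1] proposed to compute

$$\begin{aligned}y&=(\alpha I+A)^{-1}(\alpha x-C(x)-Q^*u),\\ \hat y&=(1-t)x+ty,\\ p&=(\beta I+B)^{-1}(\beta(Q\hat y-q)+u),\end{aligned}$$

and then to update $(x,u)$ by a relaxed projection. The two resolvents may carry relative errors of sizes $\sigma_1$ and $\sigma_2$. The main result [1, Theorem 4.1] is that the primal iterates converge weakly to a solution if one exists and

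$$\beta>\sigma_2,\qquad 4\Big(\alpha-\frac1{4c}-\sigma_1\Big)>\frac{t^2\beta^2\|Q\|^2}{\beta-\sigma_2}.\tag{2}$$

Related frameworks treat nonlinear kernels [3], give strongly convergent inexact variants [4], or weaken monotonicity [5]. They too assume solvability, which may fail after an arbitrarily small change of $q$.

To say what should be computed in general, define on $\mathcal K:=\mathcal H\times\mathcal G$ the Kuhn–Tucker operator

$$T(x,u):=\big(C(x)+A(x)+Q^*u\big)\times\big(B^{-1}(u)-Qx+q\big).$$

A vector $e=(e',e'')$ belongs to $\operatorname{ran}T$ exactly when the perturbed inclusion

$$e'\in C(x)+A(x)+Q^*B(Qx-q+e'')\tag{3}$$

is solvable. The closure of $\operatorname{ran}T$ is convex, so we may put

$$v:=\text{the least-norm element of }\overline{\operatorname{ran}}\,T,\qquad Z:=T^{-1}(v).$$

Borrowing a term of Bauschke, Hare and Moursi [6], we call the elements of $Z$ *normal solutions*. If (1) is solvable, then $v=0$ and $Z$ is the usual Kuhn–Tucker set. For a linear system $Qx=q$, the primal parts of normal solutions are the least-squares solutions.

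There are three main lines of earlier work on inconsistent problems. The first estimates the counterpart of $v$ for a nonexpansive map, its minimal displacement vector [7,8]. Park and Ryu [9] obtained the optimal order $O(1/k)$ for this task when the vector is attained. These methods detect inconsistency, but their iterates escape to infinity when the vector is nonzero.

The second line finds normal solutions for special operators. Bauschke and Moursi proved weak convergence of the Douglas–Rachford shadow sequence for two normal cones [10] and, under further assumptions, for two subdifferentials [11]. Both results require a normal solution to exist. For the augmented Lagrangian method on quadratic programs, see [12].

The third line corrects an unsolvable problem by a least perturbation; see Popov [13] for maximal monotone maps and Liu, Ryu and Yin [14] for conic programs. We do not claim the idea of estimating $v$ and then solving the shifted problem. Used directly, however, it loses the optimal order. Regularization with weight $1/\lambda$ leaves a residual of order $1/\lambda$, and to guarantee convergence of the iterates one needs $v$ to within $o(1/\lambda)$. An $O(1/k)$ estimate of $v$ therefore forces $\lambda=o(k)$.

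We overcome this by feeding each computation into the other. The vector $v$ is estimated by a long proximal step from the *current* iterate. The error of this estimate is at most the distance of that iterate from $Z$ divided by the step length, and it enters the next iterate with a gain smaller than one. Under (2) alone, the resulting method produces after $k$ splitting steps a pair $e_k\in T(w_k)$ with the following properties (Theorem 4.1).

- In all cases, $e_k\to v$ in norm, with a nonasymptotic bound.
- If $Z\ne\emptyset$, then $w_k$ converges strongly to the projection of the starting point onto $Z$, and $\|e_k-v\|=o(1/k)$.
- If $Z=\emptyset$, then $\|w_k\|\to\infty$.

To our knowledge, no earlier splitting method has been shown to converge to a normal solution of a general monotone inclusion (1) at the optimal order. Some modification of the classical methods is necessary. Dong's method can cycle, and the Douglas–Rachford theorems of [10,11] are false for general maximal monotone operators.

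Section 2 collects the preliminary facts, Sect. 3 states the method, and Sect. 4 proves its convergence. Section 5 compares it with existing methods and contains the two counterexamples. Section 6 gives the lower bound, and Sect. 7 concludes.

## 2 Preliminary results

We identify an operator with its graph. The projection onto a closed convex set $V$ is denoted by $P_V$, and its normal cone operator by $N_V$.

**Definition 2.1** An operator $C$ is $c$-cocoercive, where $c>0$, if
$$\langle x-y,C(x)-C(y)\rangle\ge c\|C(x)-C(y)\|^2\qquad\forall x,y.$$
If $C$ is constant, we also allow $1/c=0$.

**Definition 2.2** ([15]) For $\delta\ge0$, we write $e^\circ\in T^\delta(w^\circ)$ if
$$\langle w-w^\circ,e-e^\circ\rangle\ge-\delta\qquad\forall (w,e)\in T.$$

For $\lambda>0$, set

$$J_\lambda:=(I+\lambda T)^{-1},\qquad T_\lambda:=\lambda^{-1}(I-J_\lambda),\qquad \Pi_\lambda z:=J_\lambda(z+\lambda v).$$

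Thus $T_\lambda z\in T(J_\lambda z)$, and $\Pi_\lambda$ is the resolvent of $T-v$. The following facts are standard; see [1, Lemma 2.1] and [16, Chapters 20, 21 and 23].

**Lemma 2.1** *The operator $T$ is maximal monotone, so $T^0=T$. Moreover:*

1. *$\overline{\operatorname{ran}}\,T$ and $Z$ are closed and convex.*
2. *$J_\lambda$ and $I-J_\lambda$ are everywhere defined and nonexpansive.*
3. *If $e_n\in T(w_n)$, $w_n\rightharpoonup w$ and $e_n\to e$, then $e\in T(w)$.*
4. *If $Z\neq\emptyset$, then $\Pi_\lambda z\to P_Zz$ in norm as $\lambda\to\infty$, for every $z$.*

Since $v$ is the projection of the origin onto a closed convex set,

$$\|e-v\|^2\le\|e\|^2-\|v\|^2\qquad\forall e\in\overline{\operatorname{ran}}\,T.\tag{4}$$

**Lemma 2.2** *Let $e^\circ\in T^\delta(w^\circ)$. Then $e^\circ\in\overline{\operatorname{ran}}\,T$. Put*
$$\Delta:=(\|e^\circ\|^2-\|v\|^2)^{1/2},\qquad\epsilon(\lambda):=\lambda\Delta+\sqrt{2\lambda\delta}.$$
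*Then, for all $z\in\mathcal K$ and $\lambda>0$,*

$$\max\big\{\|\Pi_\lambda z-w^\circ\|,\ \|\Pi_\lambda z-z\|,\ \lambda\|T_\lambda z-v\|\big\}\le\|z-w^\circ\|+\epsilon(\lambda).\tag{5}$$

*Proof* Let $y:=J_\lambda(z+\lambda e^\circ)$, so that $e^\circ+(z-y)/\lambda\in T(y)$. Definition 2.2 gives $\langle y-w^\circ,z-y\rangle\ge-\lambda\delta$, that is,

$$\|y-w^\circ\|^2+\|z-y\|^2\le\|z-w^\circ\|^2+2\lambda\delta.$$

In particular $(z-y)/\lambda\to0$ as $\lambda\to\infty$, which proves $e^\circ\in\overline{\operatorname{ran}}\,T$. By (4), $\|\Pi_\lambda z-y\|\le\lambda\|e^\circ-v\|\le\lambda\Delta$. This yields the first two bounds.

Next let $s:=T_\lambda z\in T(z-\lambda s)$. From $\langle z-\lambda s-w^\circ,s-e^\circ\rangle\ge-\delta$ and Young's inequality,

$$\|s\|^2-\|e^\circ\|^2+\|s-e^\circ\|^2=2\langle s,s-e^\circ\rangle\le\|s-e^\circ\|^2+\frac{\|z-w^\circ\|^2}{\lambda^2}+\frac{2\delta}\lambda.$$

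Together with (4), this gives $\lambda^2\|s-v\|^2\le\|z-w^\circ\|^2+\lambda^2\Delta^2+2\lambda\delta$. □

The main case is $w^\circ\in Z$, $e^\circ=v$ and $\delta=0$. Then $\epsilon(\lambda)=0$.

## 3 Splitting methods

Fix $t\in\mathbb R$, $\theta\in(0,2)$, $\sigma_1,\sigma_2\ge0$, and $\alpha,\beta$ satisfying (2). That condition says that the matrix

$$\begin{pmatrix}\alpha-\frac1{4c}-\sigma_1&-\frac12|t|\beta\|Q\|\\[2pt]-\frac12|t|\beta\|Q\|&\beta-\sigma_2\end{pmatrix}$$

is positive definite. Let $\varphi$ be its smallest eigenvalue, and define

$$L:=\alpha+\sigma_1+\frac1c+(1+\|Q\|)\big(1+\beta+\sigma_2+|t|\beta\|Q\|\big),$$

$$\kappa:=\frac{\varphi}{L^2}\in(0,1],\qquad m:=\Big\lceil\frac{4}{\theta\kappa^2}\ln\frac{64}{\kappa^2}\Big\rceil,\qquad\lambda_n:=\frac{2^n}{\kappa}.\tag{6}$$

The only part of the method that uses the operators is one iteration of [1, Algorithm 3.1] on a perturbed problem (3), with a shortened step.

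**Basic step** The data are $\lambda\ge1/\kappa$, a centre $z\in\mathcal K$ and a point $w=(x,u)$. Put $s=(s',s''):=(z-w)/\lambda$. Find $y$ and $p$ with

$$\begin{aligned}(\alpha I+A)(y)&\ni\alpha x-C(x)-Q^*u+s'+\xi,\\ \hat y&:=(1-t)x+ty,\\ (\beta I+B)(p)&\ni\beta(Q\hat y-q+s'')+u+\eta.\end{aligned}\tag{7}$$

With $r_1:=x-y$ and $r_2:=Qx-q+s''-p$, the errors must satisfy

$$\|\xi\|\le\sigma_1\|r_1\|,\qquad\|\eta\|\le\sigma_2\|r_2\|.\tag{8}$$

Set

$$\begin{aligned}b&:=u+\beta(r_2-tQr_1)+\eta,\qquad\bar w:=(y,b),\\ d&:=\big(\alpha r_1+\xi+Q^*(b-u),\ Qr_1-r_2\big),\\ \tau&:=\langle d,w-\bar w\rangle-\frac{\|r_1\|^2}{4c}-\frac{\|w-\bar w\|^2}{2\lambda}.\end{aligned}$$

The new point is $w^+:=w-\theta\tau\|d\|^{-2}d$, or $w^+:=w$ if $d=0$. The *certificate* of the step is the pair $(\bar w,e)$, where $e:=s+d+(C(y)-C(x),0)$.

Basic steps are combined to approximate the resolvent $J_{\lambda_n}z$, starting from a guess $w$.

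**Procedure $\mathcal R_n(z,w)$** Put $z_0:=z$ and $\hat w_{-1}:=w$. For $i=0,\dots,n$, make $m2^{n-i}$ consecutive basic steps with parameter $\lambda_{n-i}$ and centre $z_i$, starting from $\hat w_{i-1}$. Call the result $\hat w_i$, and set
$$z_{i+1}:=\tfrac12(z_i+\hat w_i).$$
Finally, make one basic step at $\hat w_n$ with parameter $\lambda_0$ and centre $z_n$, and return its certificate.

In the following algorithm, a dot marks an output that is not used.

**Algorithm 3.1**

*Step 0.* Choose $w^0\in\mathcal K$. Set $s^0:=0$ and $j:=0$.

*Step 1.* Estimate the perturbation:
$$(\,\cdot\,,s^{j+1}):=\mathcal R_{j+3}\big(w^j,\ w^j-\lambda_{j+3}s^j\big).$$

*Step 2.* Update the iterate:
$$(w^{j+1},\,\cdot\,):=\mathcal R_j\big(w^0+\lambda_js^{j+1},\ w^j\big).$$

*Step 3.* Report the pair
$$(\tilde w^j,\tilde e^j):=\mathcal R_j\big(w^{j+1}+\lambda_js^{j+1},\ w^{j+1}\big).$$
Increase $j$ by one and return to Step 1.

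We write $(w_k,e_k)$, with $w_k=(x_k,u_k)$, for the last pair reported within the first $k$ basic steps. Thus $k$ counts all the work in the inner loops.

A call of $\mathcal R_n$ takes at most $m2^{n+1}$ basic steps, so stage $j$ takes at most $20m2^j$. Hence $(w_k,e_k)$ is defined for $k\ge20m$. If it comes from stage $j$, then $2^j\le k<80m2^j$, that is,

$$\frac{k}{80m\kappa}<\lambda_j\le\frac k\kappa.\tag{9}$$

**Remark 3.1** With $1/\lambda=0$ and $s=0$, the basic step is exactly Dong's iteration, and $r_2$ is the vector written $Q(x^k-z^k)$ in [1]. Each step uses one value of $C$ and one inexact resolvent of each of $A$ and $B$. A second value of $C$ is needed only when a certificate is returned. Any upper bound on $\|Q\|$ for which (2) holds may replace $\|Q\|$ in the constants.

**Remark 3.2** Moving the centre while doubling the regularization is the recursive regularization of Allen-Zhu [17], used for saddle-point problems by Chen and Luo [18]. Here it gives the optimal order while tolerating all the errors allowed by (2) and (8).

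## 4 Convergence

The first lemma adapts the estimates of [1, Lemmas 4.2 and 4.3] to the shifted step.

**Lemma 4.1** *In a basic step, $e\in T(\bar w)$. With $\omega:=J_\lambda z$, we have*

$$\|w^+-\omega\|^2\le\Big(1-\frac{\theta\kappa}{2\lambda}\Big)\|w-\omega\|^2,\tag{10}$$

$$\max\{\|w-\bar w\|,\|e-s\|\}\le\frac2\kappa\|w-\omega\|.\tag{11}$$

*Proof* By (7), $b\in B(p)$ and
$$a:=\alpha r_1-C(x)-Q^*u+s'+\xi\in A(y).$$
Substitution gives $s+d=(C(x)+a+Q^*b,\ p-Qy+q)$. Hence $e\in T(\bar w)$.

Put $r:=(r_1,r_2)$ and $\varrho:=\max\{\|d\|,\|w-\bar w\|,\|e-s\|\}$. By (8),
$$\|b-u\|\le(\beta+\sigma_2+|t|\beta\|Q\|)\|r\|.$$
Since $C$ is $1/c$-Lipschitz continuous, it follows that $\varrho\le L\|r\|$. Moreover,

$$\langle d,w-\bar w\rangle=\alpha\|r_1\|^2+\langle\xi,r_1\rangle+\beta\|r_2\|^2+\langle\eta,r_2\rangle-t\beta\langle Qr_1,r_2\rangle.$$

By (8), the definition of $\varphi$ and $1/\lambda\le\kappa$, we obtain

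$$\tau\ge\varphi\|r\|^2-\frac\kappa2\varrho^2\ge\frac\kappa2\varrho^2.\tag{12}$$

Write $h:=w-\omega$, and let $x_\omega$ be the primal part of $\omega$. Then $s+h/\lambda\in T(\omega)$. The operator obtained from $T$ by deleting $C$ is monotone. Therefore

$$\begin{aligned}\langle\bar w-\omega,d-h/\lambda\rangle&\ge\langle y-x_\omega,C(x)-C(x_\omega)\rangle\\ &\ge c\|C(x)-C(x_\omega)\|^2-\langle r_1,C(x)-C(x_\omega)\rangle\ge-\frac{\|r_1\|^2}{4c}.\end{aligned}$$

(For constant $C$, the first inequality suffices.) Also $\langle\bar w-\omega,h\rangle\ge\frac12\|h\|^2-\frac12\|w-\bar w\|^2$. Consequently,

$$\langle h,d\rangle\ge\tau+\frac{\|h\|^2}{2\lambda}.\tag{13}$$

Relations (12) and (13) give $\kappa\varrho^2/2\le\|h\|\varrho$, which proves (11).

If $d=0$, they give $h=0$, and (10) is trivial. Otherwise $\gamma:=\theta\tau/\|d\|^2\ge\theta\kappa/2$, and (13) yields

$$\|h-\gamma d\|^2\le\Big(1-\frac\gamma\lambda\Big)\|h\|^2-(2-\theta)\gamma\tau.$$

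This proves (10). □

**Lemma 4.2** *Let $(\bar w,e)=\mathcal R_n(z,w)$ and $R:=\|w-J_{\lambda_n}z\|$. Then $e\in T(\bar w)$ and*

$$\|\bar w-J_{\lambda_n}z\|\le R/8,\qquad\lambda_n\|e-T_{\lambda_n}z\|\le R/8.\tag{14}$$

*Proof* Put $\vartheta:=\kappa^2/64$, $\mu_i:=2^i/\lambda_n=1/\lambda_{n-i}$ and $H_i:=T+\mu_i(\,\cdot-z_i)$. The zero of $H_i$ is $\omega_i:=J_{\lambda_{n-i}}z_i$. By (10) and (6),

$$\|\hat w_i-\omega_i\|\le\exp(-m\theta\kappa^2/4)\,\|\hat w_{i-1}-\omega_i\|\le\vartheta\|\hat w_{i-1}-\omega_i\|.$$

The update of the centre means that $H_{i+1}=H_i+\mu_i(\,\cdot-\hat w_i)$. Monotonicity of $H_i$ thus gives $\langle\hat w_i-\omega_{i+1},\omega_{i+1}-\omega_i\rangle\ge0$, and hence $\|\hat w_i-\omega_{i+1}\|\le\|\hat w_i-\omega_i\|$. By induction,

$$\|\hat w_i-\omega_i\|\le\vartheta^{i+1}R,\qquad\|\hat w_{i+1}-\hat w_i\|\le(1+\vartheta)\vartheta^{i+1}R.$$

Summing the second estimate gives $\|\hat w_n-\hat w_i\|\le2\vartheta^{i+1}R$.

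The shift $s$ of the final basic step satisfies $\lambda_ns=2^n(z_n-\hat w_n)$, and $2^nz_n=z+\sum_{i<n}2^i\hat w_i$. Therefore

$$\bar w+\lambda_ne-z=(\bar w-\hat w_n)+\lambda_n(e-s)-\sum_{i<n}2^i(\hat w_n-\hat w_i).$$

By (11), the norm of the right-hand side is at most

$$(1+\lambda_n)\frac2\kappa\vartheta^{n+1}R+2\vartheta R\sum_{i\ge0}(2\vartheta)^i\le\frac{4\vartheta R}{\kappa^2}+4\vartheta R\le\frac R8.$$

Finally, put $\bar z:=\bar w+\lambda_ne$. Since $e\in T(\bar w)$, we have $\bar w=J_{\lambda_n}\bar z$ and $\lambda_ne=(I-J_{\lambda_n})\bar z$. Both maps are nonexpansive, so (14) follows. □

**Theorem 4.1** *Assume (2), and let $(w_k,e_k)$ be generated by Algorithm 3.1 with any errors satisfying (8). Then $e_k\in T(w_k)$, and the following statements hold.*

*(i) There is a constant $K$, depending only on $\kappa$ and $\theta$, such that*

$$\max\Big\{\|e_k-v\|,\frac{\|w_k-w^\circ\|}k\Big\}\le K\bigg(\frac{\|w^0-w^\circ\|+\|v\|}k+\sqrt{\frac\delta k}+\sqrt{\|e^\circ\|^2-\|v\|^2}\bigg)\tag{15}$$

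*whenever $k\ge20m$, $\delta\ge0$ and $e^\circ\in T^\delta(w^\circ)$. In particular, $e_k\to v$ in norm.*

*(ii) If $Z\ne\emptyset$, then $w_k\to P_Zw^0$ in norm, and*

$$\|e_k-v\|\le K\,\frac{\operatorname{dist}(w^0,Z)+\|v\|}k\quad(k\ge20m),\qquad k\|e_k-v\|\to0.$$

*(iii) If $Z=\emptyset$, then $\|w_k\|\to\infty$.*

*Proof* The inclusion is part of Lemma 4.2. Fix $e^\circ\in T^\delta(w^\circ)$. With the notation of Lemma 2.2, put

$$h_j:=\|w^j-w^\circ\|,\qquad\chi_j:=\tfrac12\lambda_j\|s^j-v\|,\qquad E_j:=\max\{h_j,\chi_j\},$$

$$\epsilon_j:=\epsilon(\lambda_j),\qquad\pi_j:=\|\Pi_{\lambda_j}w^0-w^\circ\|.$$

Note that $\chi_{j+1}=\lambda_j\|s^{j+1}-v\|$. We examine the three steps in turn.

In Step 1, write $\Lambda:=\lambda_{j+3}=8\lambda_j$. The initial distance in Lemma 4.2 is $\Lambda\|s^j-T_\Lambda w^j\|$. So (14) gives

$$\|s^{j+1}-v\|\le\tfrac98\|T_\Lambda w^j-v\|+\tfrac18\|s^j-v\|.\tag{16}$$

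By (5) and $\epsilon(\Lambda)\le8\epsilon_j$, it follows that

$$\chi_{j+1}\le\tfrac9{64}h_j+\tfrac14\chi_j+\tfrac98\epsilon_j\le\tfrac{25}{64}E_j+\tfrac98\epsilon_j.\tag{17}$$

In Step 2, the exact resolvent $\omega:=J_{\lambda_j}(w^0+\lambda_js^{j+1})$ lies within $\chi_{j+1}$ of $\Pi_{\lambda_j}w^0$. Hence (14) gives

$$h_{j+1}\le\|\omega-w^\circ\|+\tfrac18\|w^j-\omega\|\le\tfrac18h_j+\tfrac98(\pi_j+\chi_{j+1}).$$

Since $\frac18+\frac98\cdot\frac{25}{64}<\frac35$, combining this with (17) yields the central estimate

$$E_{j+1}\le\tfrac35E_j+2(\pi_j+\epsilon_j).\tag{18}$$

In Step 3, the exact resolvent $\tilde\omega:=J_{\lambda_j}(w^{j+1}+\lambda_js^{j+1})$ lies within $\chi_{j+1}$ of $\Pi_{\lambda_j}w^{j+1}$. By (5),
$$R:=\|w^{j+1}-\tilde\omega\|\le h_{j+1}+\epsilon_j+\chi_{j+1}\le2E_{j+1}+\epsilon_j.$$
The corresponding value of $T_{\lambda_j}$ is $s^{j+1}+(w^{j+1}-\tilde\omega)/\lambda_j$. By (14), both $\|\tilde w^j-w^{j+1}\|$ and $\lambda_j\|\tilde e^j-s^{j+1}\|$ are at most $9R/8$. Thus

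$$\max\{\|\tilde w^j-w^\circ\|,\ \lambda_j\|\tilde e^j-v\|\}\le4E_{j+1}+2\epsilon_j.\tag{19}$$

(i) We have $\pi_j\le h_0+\epsilon_j$ by (5). Also, $\epsilon_j$ is nondecreasing and $E_0\le h_0+\|v\|/(2\kappa)$. Iterating (18) gives

$$E_{j+1}\le E_0+5(h_0+2\epsilon_j)\le6h_0+\frac{\|v\|}{2\kappa}+10\epsilon_j.\tag{20}$$

So the right-hand side of (19) is at most
$$42\big(h_0+\|v\|/\kappa+\sqrt{2\lambda_j\delta}+\lambda_j\Delta\big),$$
and (15) follows from (9). By the definition of $v$, there are pairs $(w^\circ,e^\circ)\in T$ with $\Delta$ arbitrarily small. For each of them, (15) gives $\limsup_k\|e_k-v\|\le K\Delta$. Hence $e_k\to v$.

(ii) Take $w^\circ=P_Zw^0$, $e^\circ=v$ and $\delta=0$. The stated inequality is then (15). Moreover, $\epsilon_j=0$, and $\pi_j\to0$ by Lemma 2.1(4). The sequence $E_j$ is bounded by (20), so (18) implies $\limsup E_j\le\frac35\limsup E_j$. Thus $E_j\to0$. Both limits now follow from (19) and (9).

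(iii) If $\|w_k\|\not\to\infty$, some subsequence converges weakly. Since $e_k\to v$, its limit belongs to $Z$ by Lemma 2.1(3). □

The set $Z$ may be empty merely because the corrected problem has no multiplier. This is typical when two disjoint balls are moved until they touch. The freedom to take $\delta>0$ in (15) can still give convergence of the primal sequence.

**Corollary 4.1** *Assume (2). Let $C$ be also $\mu$-strongly monotone with $\mu>0$, and let $A=\partial f$ and $B=\partial g$ for closed proper convex functions $f,g$. Suppose that*
$$\mathcal D:=\operatorname{dom}g+q-Q(\operatorname{dom}f)$$
*has an element $\bar p$ of least norm, and put $\Phi:=f+g(Q\cdot-q+\bar p)$. Then $v=(0,\bar p)$, and $x_k$ converges strongly to the unique zero $x^*$ of $C+\partial\Phi$, whether or not $Z$ is empty.*

*Proof* The function $\Phi$ is closed, proper and convex. So $C+\partial\Phi$ is maximal and strongly monotone, and $x^*$ is well defined. Consider the convex function

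$$\phi(p):=\inf_x\Big\{f(x)+g(Qx-q+\bar p+p)+\langle C(x^*),x-x^*\rangle+\frac\mu2\|x-x^*\|^2\Big\}.$$

Since $-C(x^*)\in\partial\Phi(x^*)$, we have $\phi(0)=\Phi(x^*)$. The functions $f$ and $g$ have continuous affine minorants. Hence the expression in braces is bounded below and coercive in $x$, uniformly for bounded $p$. By weak compactness and weak lower semicontinuity, $\phi$ is proper and lower semicontinuous. Therefore, for each $\delta>0$, there is $u_\delta$ such that

$$\phi(p)\ge\Phi(x^*)+\langle u_\delta,p\rangle-\delta\qquad\forall p.$$

Let $e=(e',e'')\in T(w)$ with $w=(x,u)$, and take $p=e''-\bar p$. The subgradient inequalities for $f$ and $g$ give

$$\Phi(x^*)\ge f(x)+g(Qx-q+e'')+\langle e'-C(x),x^*-x\rangle-\langle u,p\rangle.$$

Combine the last three displays and use strong monotonicity. With $w_\delta:=(x^*,u_\delta)$, we get

$$\langle w-w_\delta,\ e-(0,\bar p)\rangle\ge\frac\mu2\|x-x^*\|^2-\delta.\tag{21}$$

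Thus $(0,\bar p)\in T^\delta(w_\delta)$, and $(0,\bar p)\in\overline{\operatorname{ran}}\,T$ by Lemma 2.2. Since $\operatorname{ran}T\subset\mathcal H\times\mathcal D$, it follows that $v=(0,\bar p)$.

Now (15), applied with $(w^\circ,e^\circ)=(w_\delta,v)$, gives $\limsup_k\|w_k-w_\delta\|\,\|e_k-v\|\le K^2\delta$. By (21),
$$\limsup_k\frac\mu2\|x_k-x^*\|^2\le(1+K^2)\delta.$$
Letting $\delta\to0$ completes the proof. □

Under an error bound, a stationary version of the method converges linearly, provided that it is started at a sufficiently late stage.

**Theorem 4.2** *Assume (2) and $Z\ne\emptyset$, and put $D:=\operatorname{dist}(w^0,Z)$. Suppose that there are $\ell,\varepsilon_0>0$ with*

$$\operatorname{dist}(w,Z)\le\ell\|e-v\|\quad\text{whenever }e\in T(w)\text{ and }\|e-v\|\le\varepsilon_0.\tag{22}$$

*Choose $n$ with $\lambda_n\ge\max\{8\ell,(12D+\|v\|/\kappa)/\varepsilon_0\}$. Obtain $w^n$ and $s^n$ from Algorithm 3.1, and for $j\ge n$ continue with*

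$$(\,\cdot\,,s^{j+1}):=\mathcal R_{n+3}(w^j,w^j-\lambda_{n+3}s^j),\qquad(w^{j+1},e^{j+1}):=\mathcal R_n(w^j+\lambda_ns^{j+1},w^j).$$

*Each round takes at most $18m2^n$ basic steps. For some $w^\infty\in Z$, both $\|w^j-w^\infty\|$ and $\|e^j-v\|$ are $O((3/5)^j)$.*

*Proof* In this proof, let $\lambda:=\lambda_n$, $h_j:=\operatorname{dist}(w^j,Z)$, $\chi_j:=\lambda\|s^j-v\|$ and $F_j:=\max\{h_j,\chi_j\}$. The bounds on $E_j$ in the proof of Theorem 4.1 give $F_n\le12D+\|v\|/\kappa\le\lambda\varepsilon_0$.

Suppose that $F_j\le\lambda\varepsilon_0$. As in (16), Lemmas 2.2 and 4.2 give
$$\chi_{j+1}\le\tfrac9{64}h_j+\tfrac18\chi_j\le\tfrac{17}{64}F_j.$$
The point $y:=\Pi_\lambda w^j$ satisfies $v+(w^j-y)/\lambda\in T(y)$ and $\|w^j-y\|\le h_j$. So (22) yields $\operatorname{dist}(y,Z)\le h_j/8$. The point $J_\lambda(w^j+\lambda s^{j+1})$ lies within $\chi_{j+1}$ of $y$, and hence within $h_j+\chi_{j+1}$ of $w^j$. By (14),

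$$h_{j+1}\le\tfrac18h_j+\chi_{j+1}+\tfrac18(h_j+\chi_{j+1})\le\tfrac35F_j.$$

By induction, $F_{j+1}\le\frac35F_j$ for all $j\ge n$. Relation (14) also gives

$$\max\{\|w^{j+1}-w^j\|,\ \lambda\|e^{j+1}-v\|\}\le\chi_{j+1}+\tfrac98(h_j+\chi_{j+1})\le2F_j.$$

The assertions follow because $Z$ is closed. □

**Remark 4.1** Suppose that the spaces are finite-dimensional and that the graphs of $A,B,C$ are finite unions of convex polyhedra. This covers monotone affine variational inequalities with linear constraints, such as the test problems of [1]. Then $\operatorname{ran}T$ is closed, so $Z\ne\emptyset$ for every $q$. Moreover, (22) holds by Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [19]. Thus Theorems 4.1(ii) and 4.2 apply whether or not the constraints are consistent.

## 5 Relations to other existing methods

### 5.1 Case 1: solvable problems

Under the hypotheses of [1, Theorem 4.1], we have $v=0$ and $Z\ne\emptyset$. Theorem 4.1 then gives strong convergence to the nearest Kuhn–Tucker point and $\|e_k\|=o(1/k)$. Results of these kinds are known for solvable problems. See [4] for strong convergence with relative errors, [20] for the $O(1/k)$ rate of Halpern's iteration, and [21] for an $o(1/k)$ rate with weak convergence. Theorem 4.1 shows that these conclusions survive when the problem first needs an unknown correction.

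### 5.2 Case 2: nonexpansive maps

Let $S$ be nonexpansive, and take $C=I-S$, $A=0$ and $B=0$. Then $v=(v_S,0)$, where $v_S$ is the minimal displacement vector of $S$, and the first component of $e_k$ is $x_k-Sx_k$. If $v_S$ is attained, then
$$\|x_k-Sx_k-v_S\|=o(1/k),$$
and $x_k$ converges strongly to the nearest solution of $x-Sx=v_S$. The corresponding rate in [9] is $O(1/k)$, along a sequence that is unbounded when $v_S\ne0$.

### 5.3 Case 3: Dong's method without shifts

Take $\mathcal H=\mathbb R$, $\mathcal G=\mathbb R^2$, $A=C=0$, $B=N_{\{0\}}$, $Qx=(x,0)$ and $q=(0,1)$. Then $T(x,u)=(u_1,-x,1)$ and $Z=\{x=u_1=0\}$.

Run [1, Algorithm 3.1] without errors, with $1/c=0$, $\alpha=\beta=1$, $t=0$ and $\theta=3/2$. These parameters satisfy (2), and

$$d=(x+u_1,\ u_1-x,\ 1),\qquad\tau=x^2+u_1^2+1.$$

If $x^2+u_1^2=1$, the step length $\theta\tau/\|d\|^2$ equals one, so $(x,u_1)$ is mapped to $(-u_1,x)$. Starting from $(1,0)$, the primal iterates are $1,0,-1,0,1,\dots$.

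### 5.4 Case 4: the Douglas–Rachford method

For $C=0$, $Q=I$ and $q=0$, the Douglas–Rachford method is

$$x^k=(I+A)^{-1}z^k,\qquad z^{k+1}=z^k-x^k+(I+B)^{-1}(2x^k-z^k).\tag{23}$$

In view of [10,11], one might expect the shadow sequence $x^k$ to find a normal solution whenever it is bounded and such a solution exists. This is false.

**Proposition 5.1** *Let $V=\mathbb R^2\times\{0\}\subset\mathbb R^3$ and $A=N_V$. There are a maximal monotone operator $B$ and a point $z^0$ with the following properties. The set $Z$ is nonempty, all its elements have primal part $0$, and the set of cluster points of the bounded sequence $x^k$ in (23) is the unit circle of $V$.*

*Proof* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put $\nu:=(0,1)$. For $n\ge1$, let

$$\psi_n:=\sum_{l=1}^n\frac1l,\qquad\zeta_n:=\Big(1+\frac1n\Big)\exp(\mathrm i\psi_n).$$

Since $|\zeta_{n+1}|/|\zeta_n|=1-(n+1)^{-2}$, the numbers

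$$b_n:=\langle\zeta_{n+1},\zeta_n-\zeta_{n+1}\rangle=|\zeta_n||\zeta_{n+1}|\Big(\cos\frac1{n+1}-1+\frac1{(n+1)^2}\Big)$$

are positive and $O(n^{-2})$.

Choose positive integers $k_n$ and numbers $\phi_n\in(0,1]$ in the order $k_1,\phi_1,k_2,\phi_2,\dots$. Taking each $k_n$ large and each $\phi_n$ small, we can arrange that $g_n:=(\zeta_n-\zeta_{n+1})/k_n$ satisfies

$$|g_{n+1}|\le|g_n|,\quad4|g_n||g_{n+1}|\le\phi_n,\quad\phi_{n+1}\le\frac{\phi_n}2,\quad2\phi_n\sum_{l\le n}k_l\le\frac{b_n}{k_n}.\tag{24}$$

Put $a_n:=(g_n,1+\phi_n)$. Starting from $z^0:=(\zeta_1,0)$, subtract $a_1$ in each of the first $k_1$ steps, $a_2$ in each of the next $k_2$ steps, and so on. This defines $z^k$ and a nondecreasing index $n(k)$ with $z^{k-1}-z^k=a_{n(k)}$. We claim that the set

$$M_0:=\{(z^k,a_{n(k)}):k\ge1\}\cup\{((0,s),\nu):s\le0\}$$

is monotone. Pairs with equal second components need no check, so two cases remain.

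First, let $i<k$ with $j:=n(i)<n:=n(k)$. Then $z^i-z^k$ is a sum of vectors $a_l$ with $j\le l\le n$. For each of them,
$$\langle a_l,a_j-a_n\rangle\ge\langle g_l,g_j-g_n\rangle+\phi_j/2\ge0.$$
Indeed, the inner product on the right is nonnegative if $l=j$, and is at least $-2|g_{j+1}||g_j|\ge-\phi_j/2$ if $l>j$.

Second, let $z^k=(\zeta,\rho)$ and $n=n(k)$. Then $\zeta=\zeta_{n+1}+lg_n$ for some $l\ge0$, and $\rho\ge-2(k_1+\dots+k_n)$. For $s\le0$, (24) gives
$$\langle z^k-(0,s),a_n-\nu\rangle=\langle\zeta,g_n\rangle+(\rho-s)\phi_n\ge b_n/k_n+\rho\phi_n\ge0.$$
This proves the claim.

Let $M$ be a maximal monotone extension of $M_0$. Testing against $((0,s),\nu)$ with $s\to-\infty$ shows that every vector in $\operatorname{ran}M$ has last coordinate at least $1$. Define

$$B:=\big\{\big((\zeta,-\varsigma),(g,-\rho)\big):\big((\zeta,\rho),(g,\varsigma)\big)\in M\big\}.$$

This linear bijection of $\mathbb R^3\times\mathbb R^3$ preserves the inner product of the two components, so $B$ is maximal monotone. Substitution shows that (23) becomes $z^{k+1}=(I+M)^{-1}z^k$, which generates the sequence constructed above. Hence $x^k=P_Vz^k$ moves along the polygon with vertices $\zeta_n$ and visits every vertex. Its cluster points form the unit circle.

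It remains to find the normal solutions. Every point of $\operatorname{dom}B-V$ has last coordinate at most $-1$, so $\|v\|\ge1$. A point $x=(\zeta,0)$ solves $0\in A(x)+B(x-\nu)$ exactly when $\nu\in M(\zeta,\rho)$ for some $\rho$. This holds for $\zeta=0$. Therefore $v=(0,-\nu)$ and $Z\ne\emptyset$.

Conversely, let $\nu\in M(\zeta,\rho)$. Test this pair against the last point $(\zeta_{n+1},\rho_n)$ with index $n$. Since $\rho_n\to-\infty$, monotonicity gives
$$\langle\zeta,\zeta_n-\zeta_{n+1}\rangle\le b_n\quad\text{for all large }n.$$
Now $nb_n\to0$, while $n(\zeta_n-\zeta_{n+1})=-\mathrm i\exp(\mathrm i\psi_n)+o(1)$ clusters at every unit vector. Hence $\zeta=0$. □

In this example the Douglas–Rachford operator has minimal displacement vector $\nu$. The normal problem of [6] is $\nu\in A(x)+B(x-\nu)$, which coincides with ours because $A(x)=V^\perp$ on $V$. So the failure does not depend on our definition of normal solutions. The example also shows that the Fejér monotone sequence $z^k+k\nu$, studied in [22], need not converge in $\mathbb R^3$.

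## 6 Worst-case test problems

We now show that (15) with $\delta=0$ has the best possible order, even for the easier task of estimating $v$. A *deterministic method* is given $q$ and $w^0=0$. It may evaluate $C$, $Q$, $Q^*$ and arbitrary resolvents of $A$ and $B$ at points that depend on its earlier answers. The proof uses the resisting-oracle technique of Nemirovsky [23]; compare the lower bound in [9].

**Proposition 6.1** *Let $\mathcal H=\mathcal G=\ell^2$, $k\ge1$, $R>0$ and $0\le\Delta\le R$. For every deterministic method that returns a vector $\hat v$ after at most $k$ evaluations, there are a problem (1) with $C=0$ and $\|Q\|\le1$, and a pair $(w^\circ,e^\circ)\in T$, such that*

$$\|w^\circ\|+\|v\|\le R,\qquad\|e^\circ\|^2-\|v\|^2\le\Delta^2,\qquad\|\hat v-v\|\ge\frac1{15}\Big(\frac Rk+\Delta\Big).$$

*Proof* Let $f_0,\dots,f_{2k}$ be orthonormal, $a>0$ and $0<\varepsilon\le1$. Take $A=C=0$, $B=N_{\{0\}}$, $q=af_0$ and

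$$Qx:=\tfrac12\langle f_1,x\rangle(\varepsilon f_0-f_1)+\tfrac12\sum_{l=2}^{2k}\langle f_l,x\rangle(f_{l-1}-f_l).$$

Then $\|Q\|\le1$ and $T(x,u)=(Q^*u,q-Qx)$. Projecting $q$ onto $(\operatorname{ran}Q)^\perp$ gives

$$v=\Big(0,\ \frac{a}{1+2k\varepsilon^2}\big(f_0+\varepsilon(f_1+\dots+f_{2k})\big)\Big).$$

We may assume that exactly $k$ evaluations are made. Fix $f_0$ in advance. At the $i$-th evaluation, choose $f_i$ orthogonal to $f_0,\dots,f_{i-1}$ and to the first $i$ query points. All later vectors will also be orthogonal to these points, so the answer depends only on $f_0,\dots,f_i$. At the end, choose $f_{k+1},\dots,f_{2k}$ orthogonal also to the second component of $\hat v$. Then

$$\|\hat v-v\|\ge\frac{a\varepsilon\sqrt k}{1+2k\varepsilon^2}.\tag{25}$$

First take $\varepsilon=1$ and $a=R/(4\sqrt k)$. The point
$$x^\circ:=2a\sum_{l=1}^{2k}\Big(1-\frac l{2k+1}\Big)f_l$$
satisfies $T(x^\circ,0)=v$, and $\|x^\circ\|+\|v\|\le2a\sqrt{2k}+a\le R$. With $(w^\circ,e^\circ)=((x^\circ,0),v)$, the bound (25) is at least $R/(12k)$.

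If $\Delta>0$, we may instead take $\varepsilon=1/\sqrt k$, $a=\Delta$, $w^\circ=0$ and $e^\circ=(0,q)$. Then $\|v\|\le\Delta\le R$, and the bound (25) equals $\Delta/3$.

The larger of $R/(12k)$ and $\Delta/3$ is at least $(R/k+\Delta)/15$. □

On this class, Algorithm 3.1 can be run with $\alpha=\beta=\theta=1$, $t=0$ and no errors. The constant $K$ is then absolute, and each basic step uses a bounded number of evaluations. So the upper and lower bounds agree up to a constant factor for $k\ge20m$. The hard problem depends on $k$, so there is no conflict with the $o(1/k)$ rate for each fixed problem with $Z\ne\emptyset$.

## 7 Conclusions

Under Dong's parameter condition and error criteria, and without assuming solvability, Algorithm 3.1 always recovers the infimal perturbation $v$. It converges strongly to the nearest normal solution whenever one exists, and its residual bound then has optimal order. Neither the unmodified method of [1] nor the Douglas–Rachford method converges to a normal solution in this generality.

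The method has nested loops and conservative constants, and we have not tested it numerically. We leave open whether a single-loop method has the same guarantees under the errors (8). We also leave open whether the order $1/k$ persists when the perturbation is minimized in a nonsmooth norm.
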